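# Minimizing the maximum error of a linear separator: the exponent d/2 is asymptotically optimal under SETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear classifiers, Penetration depth, Width, Conditional lower bounds

**ABSTRACT**

Given $n$ red and blue points in $\mathbb R^d$ that no hyperplane separates, the MinMax problem asks for a hyperplane that minimizes the largest Euclidean distance to a misclassified point. For fixed $d\ge4$ it can be solved in $O(n^{\lceil d/2\rceil})$ time by a convex hull computation. We show that the constant $1/2$ in the exponent is optimal under the Strong Exponential Time Hypothesis: for every $\varepsilon>0$ and every sufficiently large fixed $d$, no algorithm runs in $O(n^{(1/2-\varepsilon)d})$ time. The same conditional bound holds for the width of a point set, the penetration depth of two polytopes, maximizing the Euclidean norm over a polytope, and deciding whether $n$ balls cover a cube.

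## 1. Introduction

When two classes of data cannot be separated by a hyperplane, one looks for the hyperplane that fails by the least. Aronov et al. [6] studied four ways of measuring this failure and gave exact algorithms for each in every fixed dimension. They left open whether the running times can be made less sensitive to the dimension. Three of their measures lead to a search through a hyperplane arrangement, in $O(n^d)$ time. The fourth, MinMax, needs only a convex hull and $O(n^{\lceil d/2\rceil})$ time for $d\ge 4$. In this paper we give a conditional negative answer for MinMax, with the exact leading constant in the exponent.

The optimal MinMax error is half the penetration depth of the two convex hulls [6], and the problem is closely related to computing the width. In three dimensions both can be solved in $O(n^{3/2+\delta})$ expected time [1,2], which is faster than examining all candidate directions. In higher dimensions the standard approach builds a polytope with $O(n)$ facets in $\mathbb R^{d+1}$ and examines all of it [9,10]. Since the answer is a single number, it is not evident that this is necessary.

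The known lower bounds do not settle the matter. Computing the width is NP-hard when $d$ is part of the input [13]. The closest earlier result is due to Knauer, König and Werner [16]. They proved that norm maximization over a polytope is W[1]-hard in $d$ and has no $n^{o(d)}$ algorithm under the Exponential Time Hypothesis, and they transferred the W[1]-hardness to inradius and width. Their reduction turns $k$-Clique on $m$ vertices into up to $\Theta(m^2)$ inequalities in dimension $2k$, so even the brute-force bound $m^k$ would transfer only to $n^{d/4}$. Erickson [12] proved an $\Omega(n^{\lceil d/2\rceil-1})$ bound for testing whether a convex hull is simplicial, in a restricted model of computation. Munteanu, Omlor and Phillips [18] obtained conditional lower bounds for the measure that counts misclassified points. Many geometric lower bounds rest on the 3SUM hypothesis, which was recently refuted [3]; we do not use it.

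Let $R$ and $B$ be sets of red and blue points in $\mathbb R^d$, with $n$ points in total. A *classifier* is an oriented hyperplane $h$, with closed sides $h^-$ and $h^+$. Following [6], we put

$$s_\infty(h):=\max\Big\{\max_{p\in R}\operatorname{dist}(p,h^-),\ \max_{p\in B}\operatorname{dist}(p,h^+)\Big\},\qquad \mathrm{OPT}:=\min_h s_\infty(h).$$

Points are in *general position* if no hyperplane contains $d+1$ of them. We write $|\cdot|$ for the Euclidean norm, take logarithms to base 2, and work on a word RAM.

The *Strong Exponential Time Hypothesis* (SETH) [14] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time.

**Theorem 1.** *Assume SETH. For every $\varepsilon>0$ there is a $d_0$ such that, for every $d\ge d_0$, the $d$-dimensional* MinMax *problem cannot be solved in $O(n^{(1/2-\varepsilon)d})$ time. This holds even if there is one blue point, the points are in general position, their coordinates are integers of absolute value at most $n^\kappa$ for some $\kappa=\kappa(\varepsilon,d)$, and we only ask whether* OPT *is at most a given integer.*

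Under SETH, then, the best exponent for MinMax is $(\frac12-o(1))d$ as $d\to\infty$. The theorem extends to bounded-error randomized algorithms if SETH is assumed for them. It gives no bound for any specific small $d$.

The reduction has to be very economical. A product of $D$ polygons with $\nu$ vertices each has $\nu^D$ vertices in dimension $2D$, one for each truth assignment of $D\log\nu$ variables. To reach the exponent $d/2$ we must check an entire formula with almost no further dimensions and only $O(\nu)$ inequalities. In particular, we cannot list forbidden pairs of vertices as in [16]. Instead we let each polygon vertex slide by an amount that is an affine function of earlier coordinates, with coefficients that depend on the vertex. The result resembles a deformed product in the sense of Amenta and Ziegler [5], and its vertices evaluate an arithmetic program. Sliding moves a vertex off the sphere, but only to second order, and a hierarchy of scales makes this error harmless.

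The arithmetic side builds on reductions of Williams [20], Chen [11], and Saha, Xu and Ye [19] for problems on pairs of points. From them we take the use of Chinese remainders and the enumeration of all values of one final sum. From [19] we also take the use of class field towers to pack bits into integers at a constant rate. Codes from such towers go back to Lenstra [17].

*Outline of the paper.* Section 2 describes the gadget for one variable, and Section 3 combines many gadgets so that they evaluate a program. Section 4 proves the packing result, which Section 5 uses to turn a formula into a program. Section 6 builds the point set and proves Theorem 1. Section 7 treats the other problems in Table 1.

**Table 1.** Time complexities in fixed dimension $d\ge4$. The lower bounds assume SETH, and $o(d)$ refers to $d\to\infty$.

| Problem | Known upper bound | Lower bound proved here |
|---|---|---|
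| MinMax, penetration depth | $O(n^{\lceil d/2\rceil})$ [6] | $n^{d/2-o(d)}$ |
| Width | $O(n^{\lceil d/2\rceil})$ [9] | $n^{d/2-o(d)}$ |
| Norm maximization | $O(n^{\lfloor d/2\rfloor})$ [10] | $n^{d/2-o(d)}$ |
| Covering a cube by balls | $O(n^{\lceil d/2\rceil})$ [7,10] | $n^{d/2-o(d)}$ |

## 2. One variable

We begin with a function that forces a real variable to choose one of $\nu$ positions. Fix $W,Z>0$ with $Z\le W/24$, and *offsets* $z_0,\dots,z_{\nu-1}\in[0,Z]$. The positions are the numbers $aW+z_a$. For $x\in[0,(\nu-\frac12)W]$ put

$$t_a:=x-aW,\qquad u_a:=t_a-z_a,\qquad E:=\max_{0\le a<\nu}\Big(\tfrac34|u_a|-\frac{t_a^2}{W}\Big).\tag{1}$$

Expanding the square gives $E+x^2/W=\max_a\big(\frac34|u_a|+2ax-a^2W\big)$. Thus we have

**Observation 2.** *The function $E+x^2/W$ is the maximum of $2\nu$ functions that are affine in $(x,z_0,\dots,z_{\nu-1})$ jointly.*

This will allow the offsets to depend on other variables. The next lemma says that $E$ behaves like the distance to the nearest position, up to an error that is quadratic in the offsets.

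**Lemma 3.** (a) *If $u_a=0$ for some $a$, then $E\le0$.* (b) *There is always an $a$ with $E\ge\frac15|u_a|-Z^2/W$.*

**Proof.** (a) The term of index $a$ in (1) is at most $0$. Let $b\ne a$. Since $t_a=z_a\in[0,Z]$, we have $|t_b|\ge W-Z$. Hence $|t_b|\ge 23Z$ and $t_b^2/W\ge\frac{23}{24}|t_b|$. The term of index $b$ is therefore at most

$$\tfrac34(|t_b|+Z)-\tfrac{23}{24}|t_b|=\tfrac34Z-\tfrac5{24}|t_b|<0 .$$

(b) Choose $a$ with $|t_a|\le W/2$. Then

$$t_a^2=u_a(t_a+z_a)+z_a^2\le\tfrac{13}{24}W|u_a|+Z^2 .$$

So the term of index $a$ is at least $\frac5{24}|u_a|-Z^2/W$. □

## 3. From one variable to many

A *program* has $D$ variables $x_1,\dots,x_D$, a modulus $Q\ge2$, and $\nu$ choices for each variable. Variable $x_i$ has a *level* $\lambda_i\in\{1,\dots,g\}$. For each $i$ and each choice $a\in\{0,\dots,\nu-1\}$ the program lists an affine function of the variables of lower level,

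$$z_{i,a}(x)=\tau_{i0}(a)+\sum_{j:\ \lambda_j<\lambda_i}\tau_{ij}(a)\,x_j .$$

It also has an output form $V(x)=\sum_i\eta_ix_i$. All coefficients are integers in $[0,Q)$.

Given choices $\mathbf a=(a_1,\dots,a_D)$, the congruences $x_i\equiv z_{i,a_i}(x)\pmod Q$ determine $x$ modulo $Q$, level by level. We write $\operatorname{out}(\mathbf a)$ for the resulting value of $V(x)$ modulo $Q$.

We give each variable a gadget from Section 2, with the $z_{i,a}(x)$ as its offsets. An error in one variable can be magnified by a factor of up to $DQ$ at every later level, so the loss $Z^2/W$ in Lemma 3 must be tiny. Put $H:=(2DQ)^g$, $\theta:=1/(10H)$ and $X_0:=1$, and for $\lambda=1,\dots,g$ define

$$Z_\lambda:=DQX_{\lambda-1},\qquad W_\lambda:=(10DHZ_\lambda)^2,\qquad X_\lambda:=\nu W_\lambda .$$

Each $W_\lambda$ is a multiple of $Q$ and the square of an even integer. Moreover $Z_\lambda\le W_\lambda/24$ and $Z_\lambda^2/W_\lambda\le\theta/D$. Solving the recurrence gives

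$$X_g=\big(\nu\,(10D^2HQ)^2\big)^{2^g-1}.\tag{2}$$

The number of digits doubles at each level. For this reason we will keep $g$ independent of $D$.

Let $\Omega:=\prod_i[0,(\nu-\frac12)W_{\lambda_i}]$. For $x\in\Omega$ we have $0\le z_{i,a}(x)\le Z_{\lambda_i}$. Let $u_{i,a}(x)$ and $E_i(x)$ be the quantities (1) for the variable $x_i$, with $W=W_{\lambda_i}$, $Z=Z_{\lambda_i}$ and offsets $z_{i,a}(x)$. For an integer $T$ define

$$\Psi_T(x):=|V(x)-T|+\sum_{i=1}^DE_i(x).$$

For choices $\mathbf a$, let $x(\mathbf a)$ be the solution of the equations

$$x_i=a_iW_{\lambda_i}+z_{i,a_i}(x),\qquad i=1,\dots,D .$$

By induction on the level, $x(\mathbf a)$ is an integer point of $\Omega$. Since $Q$ divides every $W_\lambda$,

$$V(x(\mathbf a))\equiv\operatorname{out}(\mathbf a)\pmod Q,\qquad 0\le V(x(\mathbf a))\le T_{\max}:=DQX_g .\tag{3}$$

**Theorem 4.** *If $T=V(x(\mathbf a))$ for some $\mathbf a$, then $\min_\Omega\Psi_T\le0$. For every other integer $T$, $\min_\Omega\Psi_T\ge\theta$.*

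**Proof.** The first statement is Lemma 3(a) at the point $x(\mathbf a)$.

For the second, suppose that $\Psi_T(x)<\theta$ for some $x\in\Omega$. Choose each $a_i$ by Lemma 3(b). The $D$ losses add up to at most $\theta$, so

$$|V(x)-T|+\tfrac15\sum_i|u_{i,a_i}(x)|<2\theta .$$

In particular, $|V(x)-T|$ and all the $|u_{i,a_i}(x)|$ are smaller than $1/H$. Subtracting the equations for $x(\mathbf a)$ gives

$$x_i-x_i(\mathbf a)=u_{i,a_i}(x)+\sum_{j:\ \lambda_j<\lambda_i}\tau_{ij}(a_i)\big(x_j-x_j(\mathbf a)\big).$$

By induction on the level, $|x_i-x_i(\mathbf a)|\le(2DQ)^{\lambda_i-1}/H$. Therefore

$$|V(x(\mathbf a))-T|<\frac{1+DQ\,(2DQ)^{g-1}}{H}\le1 .$$

Both numbers are integers, so $V(x(\mathbf a))=T$. □

## 4. Packing bits into integers

We will try every $T$ up to $T_{\max}$, so the modulus $Q$ must be small. This requires each multiplication to check many clauses at once.

Fix integers $k\ge1$, $m\ge2$ and $K\ge 1$. An *array* $\mathbf v$ consists of strings $v^{t,j}\in\{0,1\}^K$, arranged in rows $t=1,\dots,m$ and columns $j=1,\dots,k$. It is *bad* if there are a row $t$ and a position $s$ with $v^{t,1}_s=\dots=v^{t,k}_s=1$, and *good* otherwise. Given a map $\varphi:\{0,1\}^K\to\mathbb Z$, the *value* of an array is

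$$\Phi(\mathbf v):=\sum_{t=1}^m\prod_{j=1}^k\varphi(v^{t,j}).$$

We call $\varphi$ a *packing* if it maps the all-zero string to $0$ and no good array has the same value as a bad one.

The following theorem is a $k$-factor variant of Lemma 3.1 of Saha, Xu and Ye [19], which treats two factors. The proof follows their plan of split primes, a norm bound and rounding. Using powers of a single prime and totally real fields makes it short.

**Theorem 5.** *For every $k$ there is a positive integer $\gamma$ such that, for every $m\ge2$ and every power of two $K$, there is a packing with $|\varphi|\le m^{\gamma K}$.*

We use two known facts.

(F1) *There is a constant $\Delta$ such that, for every power of two $K$, some totally real number field of degree $K$ has discriminant at most $\Delta^K$ and has the prime $101$ completely split.* Indeed, consider the maximal totally real pro-2 extension of $\mathbb Q$ that is unramified outside $\{3,5,7,11,13,17\}$ and in which $101$ splits completely. It is infinite by the Golod–Shafarevich theorem, and its finite subfields have bounded root discriminant; see [4, Section 2.1]. An infinite pro-2 group has an open subgroup of every index $2^j$, which gives every required degree.

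(F2) *The covering radius of a lattice in $\mathbb R^K$, multiplied by the length of a shortest nonzero vector of the dual lattice, is at most $K/2$* (Banaszczyk [8]).

**Proof of Theorem 5.** Let $\mathcal O$ be the ring of integers of a field from (F1), and let $\sigma_1,\dots,\sigma_K$ be its real embeddings. They embed $\mathcal O$ as a lattice in $\mathbb R^K$, whose dual is the inverse different. A nonzero element of the inverse different has field norm at least $\Delta^{-K}$ in absolute value. By the inequality of arithmetic and geometric means, its length is at least $\sqrt K/\Delta$. So, by (F2), the covering radius of $\mathcal O$ is at most $\Delta\sqrt K$.

Let $\mathfrak p_1,\dots,\mathfrak p_K$ be the prime ideals above $101$. Let $101^e$ be the smallest power of $101$ that exceeds $m$, and put $G:=101^e\Delta\le101\Delta m$. For a string $v$, the congruences

$$\alpha_v\equiv v_s\pmod{\mathfrak p_s^e},\qquad s=1,\dots,K,$$

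define a coset of $101^e\mathcal O$. Choose $\alpha_v$ in this coset with $\sum_i\sigma_i(\alpha_v)^2\le G^2K$, taking $\alpha_v=0$ for the all-zero string.

For an array put $\xi(\mathbf v):=\sum_t\prod_j\alpha_{v^{t,j}}$. Modulo $\mathfrak p_s^e$, this is the number of rows whose strings all have a $1$ in position $s$. That number is at most $m$, and $\mathfrak p_s^e\cap\mathbb Z=101^e\mathbb Z$. Hence $\mathbf v$ is good exactly when $\xi(\mathbf v)$ lies in every $\mathfrak p_s^e$.

Let $\mathbf v$ be good and $\mathbf v'$ bad, so that $\zeta:=\xi(\mathbf v)-\xi(\mathbf v')\ne0$. At most $2mk$ elements $\alpha_v$ occur in the two arrays. Let $M_i$ be the maximum of $1$ and the numbers $|\sigma_i(\alpha_v)|$ for these elements. Then $\sum_iM_i^2\le3mkG^2K$, and so $\prod_iM_i\le(3mkG^2)^{K/2}$. Also $|\sigma_i(\zeta)|\le2mM_i^k$. A nonzero algebraic integer satisfies $\prod_i|\sigma_i(\zeta)|\ge1$, so

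$$|\sigma_1(\zeta)|\ge1/\Gamma_0,\qquad\text{where }\Gamma_0:=(2m)^K(3mkG^2)^{kK/2}.$$

It remains to round. Put $U_0:=G\sqrt K+1$ and $L_0:=\lfloor2mkU_0^{k-1}\Gamma_0\rfloor+1$, and let $\varphi(v)$ be an integer nearest to $L_0\sigma_1(\alpha_v)$. The numbers $\varphi(v)/L_0$ and $\sigma_1(\alpha_v)$ have absolute value at most $U_0$ and differ by at most $1/L_0$. For every array, therefore,

$$\big|\Phi(\mathbf v)/L_0^k-\sigma_1(\xi(\mathbf v))\big|\le mkU_0^{k-1}/L_0<1/(2\Gamma_0).$$

It follows that good and bad arrays have different values. Finally, $|\varphi|\le L_0U_0\le m^{\gamma K}$ for a $\gamma$ that depends only on $k$. □

## 5. Formulas as programs

A *$(k,c)$-formula* is a CNF formula in which every clause has at most $k$ literals and every variable occurs in at most $c$ clauses. We may assume that no clause is empty or mentions a variable twice. Fix $k$ and $c$, put $g:=kc$, and fix $D>g$. Consider a $(k,c)$-formula with $N$ variables, where $N$ is large in terms of $k$, $c$ and $D$, and put

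$$\ell:=\Big\lceil\frac N{D-g}\Big\rceil,\qquad\nu:=2^\ell .$$

**Theorem 6.** *In time $\nu\,2^{o(N)}$ we can construct a program with $D$ variables, $g$ levels and $\nu$ choices per variable, together with a polynomial-time test that accepts certain residues modulo $Q$, such that:*

(a) *the formula is satisfiable if and only if $\operatorname{out}(\mathbf a)$ is accepted for some $\mathbf a$;*

(b) *$Q\le\nu^{C_1\log D}$, where $C_1$ depends only on $k$ and $c$.*

We prove the theorem in the rest of this section.

### 5.1. Blocks, batches and rounds

Each Boolean variable shares a clause with fewer than $g$ others. We can therefore color the variables greedily with $g$ colors so that the variables in each clause have distinct colors. Cut each color class into *blocks* of $\ell$ variables, of which the last may be smaller. This gives at most $N/\ell+g\le D$ blocks, and we add empty ones to obtain exactly $D$.

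Block $i$ corresponds to the program variable $x_i$, and $\lambda_i$ is its color (arbitrary for an empty block). The binary digits of the choice $a_i$ give the truth values in block $i$, with surplus digits ignored.

The *type* of a clause is the sequence $(i_1,\dots,i_f)$ of blocks that it meets, in order of level. Here $1\le f\le k$, the levels increase strictly, and the clause has exactly one literal in each of these blocks.

Let $K$ be the largest power of two with $2^K\le\sqrt N$, so that $N<2^{4K}$. Divide the clauses of each type into *batches* of $K$ clauses, of which the last may be smaller. A block meets at most $c\ell$ clauses, and there are at most $2^D$ types. So each block occurs in the types of at most $\lfloor c\ell/K\rfloor+2^D$ batches. We can therefore distribute the batches greedily among

$$M:=k\big(\lfloor c\ell/K\rfloor+2^D\big)$$

*rounds*, so that batches in the same round have no block in common. Each round has at most $D$ batches.

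### 5.2. The packing and the primes

By Theorem 5 with $m=D$, there is a packing $\varphi$ of strings of length $K$ with $|\varphi|\le D^{\gamma K}$. We find one by exhaustive search, so no number field has to be constructed. There are $(2D^{\gamma K}+1)^{2^K}=2^{O(\sqrt N\log N)}$ candidate maps, and each is checked against $2^{kDK}=N^{O(1)}$ arrays. We also store the values of all good arrays.

Put $Y:=D^{(\gamma k+9)K}$. Then $N^2\le Y\le N^{O(1)}$ and $M\le N$. By the prime number theorem, the interval $(Y,2Y]$ contains $M$ distinct primes $q_1,\dots,q_M$, and we can find them in polynomial time. Every array has $|\Phi|\le D^{\gamma kK+1}\le Y/2$. Hence two values of arrays that agree modulo some $q_\rho$ are equal.

Let $Q:=q_1\cdots q_M$. Then

$$\log Q\le k\Big(\frac{c\ell}K+2^D\Big)(\gamma k+10)K\log D\le C_1\,\ell\log D$$

for large $N$, since the term containing $2^D$ contributes only $O(\log N)$. This proves (b).

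### 5.3. The coefficients

Let $\beta$ be a batch of type $(i_1,\dots,i_f)$. For $j\le f$ and a choice $a$ for block $i_j$, define a string $v_{\beta,j}(a)\in\{0,1\}^K$ as follows. Its $s$th bit is $1$ if $\beta$ has an $s$th clause and $a$ makes the literal of that clause in block $i_j$ false. Otherwise the bit is $0$. Let $\mathbf 1$ denote the all-one string.

We specify the coefficients of the program modulo each prime $q_\rho$, and combine them by the Chinese remainder theorem. For every batch $\beta$ of round $\rho$, of type $(i_1,\dots,i_f)$, we require modulo $q_\rho$ that

$$\begin{aligned}
\tau_{i_1,0}(a)&\equiv\varphi(v_{\beta,1}(a))\,\varphi(\mathbf 1)^{k-f},\\
\tau_{i_j,\,i_{j-1}}(a)&\equiv\varphi(v_{\beta,j}(a))\qquad(2\le j\le f),\\
\eta_{i_f}&\equiv1 .
\end{aligned}$$

All other coefficients are $0$ modulo $q_\rho$. The requirements do not conflict, because the batches of a round use disjoint blocks.

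Modulo $q_\rho$, the program multiplies along one path for each batch of round $\rho$ and adds the results:

$$\operatorname{out}(\mathbf a)\equiv\sum_{\beta\text{ in round }\rho}\varphi(\mathbf 1)^{k-f}\prod_{j=1}^f\varphi\big(v_{\beta,j}(a_{i_j})\big)\pmod{q_\rho},$$

where $f$ and the $i_j$ refer to the type of $\beta$. The right side is the value of an array. It has a row $\big(v_{\beta,1}(a_{i_1}),\dots,v_{\beta,f}(a_{i_f}),\mathbf 1,\dots,\mathbf 1\big)$ for each batch, and its remaining rows consist of all-zero strings. This array is bad exactly when $\mathbf a$ violates a clause of round $\rho$.

We accept a residue if, for every $\rho$, it is congruent modulo $q_\rho$ to the value of some good array. By the choice of $\varphi$ and of the primes, $\operatorname{out}(\mathbf a)$ is accepted exactly when $\mathbf a$ satisfies every clause. This proves (a). There are $O(D^2\nu)$ coefficients, each computable in polynomial time, which completes the proof of Theorem 6. □

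Combining (2), (3), Theorem 4 and Theorem 6, we obtain

**Observation 7.** *The formula is satisfiable if and only if $\min_\Omega\Psi_T\le0$ for some integer $T\in[0,T_{\max}]$ whose residue is accepted. Moreover $T_{\max}\le\nu^{C_2\log D}$, where $C_2$ depends only on $k$ and $c$.*

## 6. Higher dimensions: MinMax

Let $d$ be large and put $D:=\lfloor d/2\rfloor-1$, so that $d\ge2D+2$. Fix an integer $T\in[0,T_{\max}]$. Call $T$ *attained* if $\min_\Omega\Psi_T\le0$. Otherwise the minimum is at least $\theta$, by Theorem 4. We now construct a MinMax instance that distinguishes the two cases.

An integer is *short* if its absolute value is at most $\nu^{O(1)}$, where the constant may depend on $k$, $c$ and $d$. The numbers $Q$, $H$, $W_\lambda$ and $T$ are all short.

### 6.1. A polytope

Put $A_0(x):=|V(x)-T|$, and $A_i(x):=E_i(x)+x_i^2/W_{\lambda_i}$ for $1\le i\le D$. By Observation 2, each $A_i$ is the maximum of at most $2\nu$ affine functions of $x$, and

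$$\Psi_T(x)=\sum_{i=0}^DA_i(x)-\sum_{i=1}^D\frac{x_i^2}{W_{\lambda_i}} .$$

Choose a short integer $J$ with $|A_i|\le J$ on $\Omega$ for all $i$. The conditions

$$x\in\Omega,\qquad A_i(x)\le y_i\le J\quad(i=0,\dots,D)$$

define a nonempty polytope in $\mathbb R^{2D+1}$ by $O(\nu)$ inequalities. Choose a short integer $L>0$ with $(D+1)J^2/(4L^2)\le\theta/2$, and apply the affine change of coordinates

$$w=\Big(\frac{x_1}{\sqrt{W_{\lambda_1}}},\dots,\frac{x_D}{\sqrt{W_{\lambda_D}}},\ L-\frac{y_0}{2L},\dots,L-\frac{y_D}{2L}\Big).$$

It is rational, because the $W_\lambda$ are perfect squares. We have

$$|w|^2=(D+1)L^2-\Big(\sum_iy_i-\sum_i\frac{x_i^2}{W_{\lambda_i}}\Big)+\sum_i\frac{y_i^2}{4L^2}.$$

The last sum lies in $[0,\theta/2]$, and the expression in parentheses has minimum $\min_\Omega\Psi_T$ over the polytope. So the maximum of $|w|^2$ is at least $(D+1)L^2$ if $T$ is attained, and at most $(D+1)L^2-\theta/2$ otherwise.

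Finally, scale by $20H$, append coordinates that are constrained to be $0$, and clear denominators in each inequality. We have shown

**Lemma 8.** *We can construct short positive integers $U$ and $\mu$, and a nonempty polytope*

$$P=\{w\in[-U,U]^{d-1}:\ \langle\pi_j,w\rangle\le b_j\text{ for all }j\}$$

*with $O(\nu)$ inequalities whose coefficients are integers in $[-U,U]$, such that $\max_P|w|^2\ge\mu$ if $T$ is attained and $\max_P|w|^2\le\mu-1$ otherwise.*

### 6.2. Making it symmetric

We spend one more dimension to put the origin at the center. Let $U_1:=dU^2$, and consider the centrally symmetric polytope of all $(w,s)\in\mathbb R^{d-1}\times\mathbb R$ with

$$w\in[-U,U]^{d-1},\qquad|s|\le1,\qquad\big|\langle\pi_j,w\rangle+(U_1-b_j)s\big|\le U_1\quad\text{for all }j .$$

For $s=1$ the last condition reads $-2U_1\le\langle\pi_j,w\rangle-b_j\le0$, and its left half holds throughout the cube. Hence the section $s=1$ is exactly $P$.

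By Cramer's rule, every vertex has either $|s|=1$ or $|s|\le1-1/\Gamma$, where $\Gamma:=d!\,(2U_1)^d$. Put $\Lambda:=\Gamma U_1$, and let $\widehat P$ be the image of this polytope under $(w,s)\mapsto(w,\Lambda s)$. A vertex with $|s|<1$ then has squared norm at most $U_1+\Lambda^2(1-1/\Gamma)<\Lambda^2$. The norm is maximized at a vertex, so

$$\max_{\omega\in\widehat P}|\omega|^2=\Lambda^2+\max_{w\in P}|w|^2 .\tag{4}$$

### 6.3. The point set

Dividing each inequality by its right-hand side, we can write

$$\widehat P=\{\omega:\ \langle p,\omega\rangle\le1\text{ for all }p\in S\}.$$

Here $S=-S$, and the coordinates of its points are fractions with short numerators and the common denominator $UU_1\Lambda$. The set $S$ has $O(\nu)$ points. It has at least $\nu$, because the $2\nu$ affine functions that define $A_1$ have distinct gradients.

For a unit vector $u$ let $h_S(u):=\max_{p\in S}\langle p,u\rangle$. The ray in direction $u$ leaves $\widehat P$ at distance $1/h_S(u)$ from the origin. Thus

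$$\min_{|u|=1}h_S(u)=\Big(\max_{\omega\in\widehat P}|\omega|\Big)^{-1}.\tag{5}$$

Take $R:=S$ and $B:=\{0\}$. The classifier whose red side is $\{p:\langle p,u\rangle\le t\}$ has error $\max\{h_S(u)-t,\ t,\ 0\}$. The best $t$ gives $h_S(u)/2$. Put $\mu_1:=\Lambda^2+\mu$. By Lemma 8, (4) and (5),

$$\mathrm{OPT}\le\frac1{2\sqrt{\mu_1}}\ \text{ if $T$ is attained},\qquad\mathrm{OPT}\ge\frac1{2\sqrt{\mu_1-1}}\ \text{ otherwise}.$$

The two bounds differ by at least $1/(4\mu_1^2)$. In either case $\mathrm{OPT}\ge1/(2\sqrt{\Lambda^2+U_1})$.

To obtain general position, multiply all the points by $UU_1\Lambda$ and call the resulting integer points $p_1,\dots,p_n$. Replace $p_i$ by $Ip_i+(i,i^2,\dots,i^d)$, for an integer $I$ to be chosen. The orientation determinant of any $d+1$ of the new points is a polynomial in $I$ with integer coefficients. Its constant term is a nonzero Vandermonde determinant, of absolute value at most $n^{d^2}$. An integer root must divide the constant term, so every $I>n^{d^2}$ gives general position.

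Multiplying by $I$ scales OPT by $I$, and the added vectors change it by at most $dn^d$. So we can choose a short $I$ for which OPT stays positive and a short integer threshold separates the two cases. Since $n=\Theta(\nu)$, all coordinates are at most $n^\kappa$ in absolute value, for some $\kappa=\kappa(k,c,d)$.

### 6.4. The running time

Suppose that these instances can be solved in $O(n^\alpha)$ time, with $\alpha\ge1$. We construct the program of Theorem 6 once. For every accepted $T\in[0,T_{\max}]$ we build the point set, in time $\nu N^{O(1)}$, and run the algorithm. By Observation 7 this decides satisfiability in total time $\nu^{\alpha+C_2\log D}\,2^{o(N)}$.

Now $\nu\le2^{1+N/(D-g)}$ and $D-g\ge(d-2g-3)/2$. Thus we have proved the following unconditional statement.

**Theorem 9.** *For all $k$ and $c$ there is a constant $C$ such that every $d>C$ has a $\kappa$ with the following property. Suppose that the $d$-dimensional* MinMax *problem, restricted as in Theorem 1 with this $\kappa$, can be solved in $O(n^\alpha)$ time, where $\alpha\ge1$. Then satisfiability of $(k,c)$-formulas with $N$ variables can be decided in time*

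$$O\Big(2^{\frac{2\alpha+C\log d}{d-C}\,N}\Big).$$

**Proof of Theorem 1.** We may assume $\varepsilon<1/2$. By SETH there is a $k$ such that $k$-SAT cannot be solved in $O(2^{(1-\varepsilon)N})$ time. Put $\delta:=\varepsilon/8$.

The sparsification lemma [15] gives a constant $c'=c'(k,\delta)$ with the following property. In time $2^{\delta N}N^{O(1)}$, a $k$-CNF formula can be written as a disjunction of at most $2^{\delta N}$ $k$-CNF formulas on the same variables, each with at most $c'N$ clauses. In each of these, at most $\delta N$ variables occur in more than $c:=\lceil kc'/\delta\rceil$ clauses. Trying all values of those variables leaves at most $2^{2\delta N}$ $(k,c)$-formulas in total.

Let $C$ be the constant of Theorem 9 for this $k$ and $c$, and put $\alpha:=(\frac12-\varepsilon)d$. As $d\to\infty$, the ratio $(2\alpha+C\log d)/(d-C)$ tends to $1-2\varepsilon$. Choose $d_0>C$ so that, for all $d\ge d_0$, this ratio is at most $1-\frac32\varepsilon$ and $\alpha\ge1$. An $O(n^\alpha)$ algorithm in any such dimension would solve $k$-SAT in time $2^{(1-\frac54\varepsilon)N}N^{O(1)}$, a contradiction.

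For a bounded-error randomized algorithm, repeat each call $O(N)$ times and take the majority answer. □

## 7. Related problems

The same instances serve for several other problems whose standard solution is a convex hull computation.

**Theorem 10.** *Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $d$, none of the following problems in $\mathbb R^d$ can be solved in $O(n^{(1/2-\varepsilon)d})$ time, even on inputs described by integers of $O(\log n)$ bits, where the constant depends on $\varepsilon$ and $d$:*

(a) *computing the width of $n$ points;*

(b) *computing the penetration depth of two convex polytopes given by $n$ points;*

(c) *computing the maximum Euclidean norm over, or the diameter of, a polytope that is symmetric about the origin and given by $n$ inequalities;*

(d) *deciding whether $n$ open balls, given by their centers and squared radii, cover a given cube.*

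**Proof.** It suffices to decide whether $T$ is attained by solving one instance of size $\Theta(\nu)$ with short coefficients. The argument of Section 6.4 then applies unchanged.

For (c) use $\widehat P$ and (4); the diameter of $\widehat P$ is twice its maximum norm. For (a) and (b) use $S$, scaled to integer coordinates. Since $S=-S$, its width is $2\min_uh_S(u)$, and this is also the penetration depth of two copies of its convex hull. Now apply (5).

For (d), append one more zero coordinate to regard $P$ as a polytope in $[-U,U]^d$. Consider the polytope

$$\{(w,v):\ w\in[-U,U]^d,\ \ 0\le v\le2U_1,\ \ \langle\pi_j,w\rangle-b_j\le v\text{ for all }j\}.$$

By Cramer's rule, each of its vertices has $v=0$ or $v\ge1/\Gamma'$, where $\Gamma':=(d+1)!\,U^{d+1}$. Put $\Lambda':=2\Gamma'U_1$. The convex function $|w|^2-\Lambda'v$ is negative at the vertices with $v>0$. Its maximum over this polytope is therefore $\max_P|w|^2$.

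The inequalities

$$|w|^2<\mu\qquad\text{and}\qquad|w|^2<\mu+\Lambda'\big(\langle\pi_j,w\rangle-b_j\big)$$

define open balls with integer centers and positive integer squared radii. For $w$ in the cube, let $v(w)$ be the maximum of $0$ and the numbers $\langle\pi_j,w\rangle-b_j$. The point $w$ lies in none of the balls exactly when $|w|^2-\Lambda'v(w)\ge\mu$. Such a point exists exactly when $\max_P|w|^2\ge\mu$, that is, when $T$ is attained. □

## 8. Conclusions

Under SETH, the exact MinMax classifier cannot be found with a smaller leading constant in the exponent than that of the convex hull algorithm. The same is true for width, penetration depth, norm maximization and covering by balls.

The result is asymptotic in $d$. The dimension $d_0$ depends on the clause width that SETH provides, so it is not explicit. The two cases of the reduction differ by an inverse polynomial whose degree grows with $d$, so the linear-time approximation schemes for a fixed relative error [9] are not affected. For fixed $k$ and $c$, Theorem 9 loses only $O(\log d)$ in the exponent, but the hidden constant grows with $k$ and $c$. We leave open whether the true exponent is $d/2-O(1)$.
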